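# The price of finite memory in longitudinal causal inference under self-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When visits depend on a patient's unmeasured state, the effect of a longitudinal treatment policy can be identified using one bridge function per time point. The estimators of Díaz (2026) for this problem have a remainder containing products of bridge errors, which leads to an $n^{-1/4}$ rate requirement in possibly ill-posed inverse problems. We determine when such a requirement is necessary. We assume two-sided positivity, bounded adjoint solutions, and a known nuisance class satisfying a Donsker entropy condition. With $t$ treatment times and a Markov window of length $k$, root-$n$ estimation needs no nuisance rate if $k\ge t$, or if $t=2$ and the baseline policy density ratio is known. If $t\ge3$ and $k<t$, we construct finite-state laws with unique bridges and uniformly bounded gradients whose observed distributions are arbitrarily close while their causal means stay apart. In this case, given a preliminary nuisance estimate with $L^p$ error $b$, the worst-case minimax risk is of exact order $n^{-1/2}+b^{\min(p,3)}$. Thus $n^{-1/4}$ cannot be relaxed in $L^2$. In $L^3$ it can be relaxed to $n^{-1/6}$, and even uniform accuracy permits nothing slower.

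## 1 Introduction

Health records describe a patient only at visits, and whether a visit occurs often depends on the state that would have been recorded. Díaz (2026) identifies the effects of longitudinal modified treatment policies in this setting by using treatment as a shadow variable. When confounding control requires the latent covariate history, the identifying formula contains an inverse visit probability, or bridge function, for each time point. Each bridge solves an integral equation that may be severely ill-posed. A sequential adjoint range condition delivers identification and a gradient. Because complete histories quickly become rare, the analysis is reduced by a Markov assumption to a window of the last $k$ time points.

The remainder bound in Proposition 2 of that paper includes the term
$$
\sum_{r<s}\|\hat\beta_r-\beta_r\|_2\,\|\hat\beta_s-\beta_s\|_2 .
$$
At a common rate, it is negligible when the bridges converge faster than $n^{-1/4}$. Linear functionals of a single bridge need no such rate. If small function classes contain both the bridge and the adjoint solution, the target can be estimated well even when neither function is estimated consistently (Kallus et al., 2021). It is therefore natural to ask whether the additional term reflects the estimator or the problem.

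We show that the answer depends on the window. Under the boundedness and entropy assumptions of Section 2, bridge rates are unnecessary at every horizon when the whole history is retained. Once there are three treatment times, omitting even one time point from the window makes them necessary in the worst case, and we find the exact rates required. The same boundary determines whether the range condition identifies the target when it is imposed at the true bridges alone.

The closest work concerns functionals of ill-posed equations. Li, Miao and Tchetgen Tchetgen (2023) identify a mean with a shadow variable without identifying the full-data law. Bennett et al. (2023) obtain root-$n$ inference for linear functionals of weakly identified functions. For such functionals, Smucler, Robins and Rotnitzky (2025) and Graham and Rotnitzky (2026) establish failures of uniform inference. The latter also show that, under regularity conditions, a uniform bound on a solution restores Hellinger continuity. Meza and Singh (2025) give upper bounds for nested inverse problems. Chen and Christensen (2018) and Breunig and Chen (2022) find minimax rates for a quadratic functional, which are slower than root-$n$ in the irregular case. Ritov and Bickel (1990) show that finite information bounds can be unattainable in very large models.

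Our lower bound differs from these in three respects. First, all bridges and adjoint solutions are uniformly bounded, and the bridges are unique. Second, two laws suffice, and they share a known treatment mechanism. Third, the obstruction is absent with one or two bridges, and also with any number of bridges under full memory.

We proceed by constructing the example, deriving a score that takes two nuisance vectors as arguments, and using that score to match the lower bound. Several tools are borrowed. The inf–sup form of our estimator follows Jiang and Huang (2020). Our cubic correction is a version of the trapezoidal error representation of Becker and Rannacher (2001). Cubic remainders are also familiar from higher-order methods (Robins et al., 2008; Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026). The passage from pairs of laws to slow convergence at a fixed law follows Devroye (1982).

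## 2 Observed data and causal model

Fix $t\ge1$ and $k\ge1$. At time $s$, let $C_s$ denote covariates, $R_s$ a visit indicator, and $A_s$ treatment, generated in that order, with $R_1=1$. The outcome $Y\in[-1,1]$ is a known function of $C_{t+1}$. An observation $O$ contains all treatments and visit indicators, and those $C_s$ for which $R_s=1$. We observe $n$ independent copies.

For $j=\max(1,s-k+1)$, define the window $X_s=(C_j,A_j,\dots,A_{s-1},C_s)$ and the indicator $I_s=R_j\cdots R_s$ that it is fully observed. Write $V_s=(X_s,C_{s+1})$.

**Assumption 1 (Self-censoring with memory $k$).** Each variable is generated from its past with an independent error. The conditional law of $C_{s+1}$ depends only on $(X_s,A_s)$, and $R_{s+1}=1$ with probability $1/\beta_s(V_s)$. At a visit, $A_s$ has law $g_s(\cdot\mid X_s)$. Otherwise it equals a known continuation value determined by the observed part of $X_s$.

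This is the full-history model of Díaz (2026, Section 4), with independent errors and written through its transition laws. The bridge $\beta_s$ solves
$$
E\{R_{s+1}\beta_s(V_s)\mid I_s=1,A_s,X_s\}=1. \tag{1}
$$

The policy replaces $A_s$ by $d_s(A_s,X_s)$ at a visit. At a missed visit it draws treatment from a known law $g_s^0(\cdot\mid X_s)$. The target $\theta$ is the mean of $Y$ under this policy. Let $\omega_s^1$ and $\omega_s^0$ be the densities of these two policy laws relative to $g_s$. For a regression function $m_s(a,x)$, write
$$
m_s^1=m_s\{d_s(A_s,X_s),X_s\},\qquad m_s^0=\int m_s(a,X_s)\,g^0_s(da\mid X_s).
$$
Use the conventions $\beta_0=1$, $\omega_1^0=m_1^0=0$ and $m^1_{t+1}=m^0_{t+1}=Y$, and define
$$
w_s=\omega_s^1+(\beta_{s-1}-1)\omega_s^0,\qquad \Omega_s=\prod_{j\le s}R_jw_j,
$$
$$
q_s=R_s\{m_s^1+(\beta_{s-1}-1)m_s^0\},\qquad m_s=E(q_{s+1}\mid I_s=1,A_s,X_s).
$$
The conditional mean of $R_s(\beta_{s-1}-1)$ is the probability of a missed visit. This recursion is therefore the g-formula, and $\theta=E(q_1)$.

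An adjoint solution is a function $\lambda_s(A_s,X_s)$ such that
$$
E\big[R_{s+1}\psi(V_s)\{\Omega_sm^0_{s+1}-I_s\lambda_s\}\big]=0\quad\text{for every bounded }\psi. \tag{2}
$$
Let $h=(\beta_s,\omega_s^1,\omega_s^0,m_s,\lambda_s)_{s\le t}$ be a candidate nuisance vector and $h_P$ its value under $P$. The gradient of Díaz (2026, Theorem 5), averaged over the policy randomizers, is $\Gamma(h_P)-\theta$, where
$$
\Gamma(h)=q_1+\sum_{s=1}^t\Omega_s(q_{s+1}-m_s)-\sum_{s=1}^tI_s\lambda_s(R_{s+1}\beta_s-1).
$$

**Assumption 2 (Bounded nuisance functions).** Equation (2) has solutions for which $h_P\in\mathcal N$. Here $\mathcal N$ is the set of vectors satisfying
$$
1+B^{-1}\le\beta_s\le B,\qquad 0\le\omega_s^1,\omega_s^0\le B,\qquad |m_s|\le1,\qquad|\lambda_s|\le B,
$$
with $\omega^1_s+\omega^0_s\ge B^{-1}$ on a known set and zero elsewhere. In the single case $(t,k)=(2,1)$, the baseline ratio $\omega_1^1$ is known and held fixed in $\mathcal N$.

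When $k\ge t$, we take $\lambda_s=0$ throughout $\mathcal N$ on the known set where $w_1\cdots w_{s-1}=0$. This does not affect (2). Assumption 2 imposes the range condition only at the true bridges, whereas Díaz (2026, Assumption 15) imposes it at every collection of solutions to (1).

**Assumption 3 (Entropy).** The vector $h_P$ lies in a known class $\mathcal H\subset\mathcal N$. For some $\rho\in(0,2)$ and every $\delta\in(0,1]$, this class is covered by at most $\exp(B\delta^{-\rho})$ balls of radius $\delta$ in the supremum norm $\|\cdot\|_{\sup}$.

The score $\Gamma(h)$ is a polynomial in the observable quantities
$$
I_sR_{s+1}\beta_s,\quad I_s\omega_s^r,\quad I_sm_s,\quad I_sm_s^r,\quad I_s\lambda_s\qquad(s\le t,\ r=0,1). \tag{3}
$$
Let $\Delta(h,h')$ be the largest absolute difference between these quantities under $h$ and $h'$. It is a function of $O$, and we set $\|h-h'\|_p=\|\Delta(h,h')\|_{L^p(P)}$. We write $Pf$ and $P_nf$ for the population and sample means of $f(O)$. Unless otherwise stated, constants depend only on $(t,B,\rho)$.

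We call $(t,k)$ *stable* if $t\le2$ or $k\ge t$, and *unstable* otherwise.

## 3 Lower bounds under finite-memory adjustment

### 3.1 A three-period example

**Example 1 (A baseline characteristic leaves the window).** Let $t\ge3$ and $k<t$. Fix $\zeta\in[-\frac12,\frac12]$ and $\epsilon\in[0,1]$, and put $\tau=1-\zeta^2$.

Treatment is uniform on $\{0,1,2\}$ at a visit and equals $0$ otherwise. The policy gives treatment $1$ at every visit and changes nothing at missed visits. Hence $\omega_s^1=3\cdot1\{A_s=1\}$ and, for $s\ge2$, $\omega_s^0=3\cdot1\{A_s=0\}$.

A baseline variable $Z$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The covariates are $C_s=(S_s,Z_s)$, where
$$
Z_s=Z\ \text{ for } s\le t-k,\qquad Z_t=Z\,1\{S_t\ne1\},\qquad Z_s=0\ \text{ otherwise}.
$$
Thus $X_s$ contains $Z$ for $s<t$, but $X_t$ does not when $S_t=1$. The outcome is $Y=2-S_{t+1}$.

Set $S_s=1$ for $s\le t-2$ and $\beta_s=2$ for $s<t-2$. The state $S_{t-1}$ has two levels, and $S_t$ and $S_{t+1}$ have three. The table gives each bridge as a vector indexed by the next state. In it, $z$ is the value of $Z$, $\mathbf 2$ is a vector of twos, and
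$$
(u_1,u_2,u_3)=\big(\zeta,\ z(1+\tau/2),\ z(1+\tau)\big).
$$

| $s$ | $\mu_0$ | $\mu_1$ | $v$ | Current state | $\beta_s$ | Weak |
|---|---|---|---|---|---|---|
| $t-2$ | $(1,1)$ | $(1,1)$ | $(1,-1)$ | any | $\mathbf 2+z\zeta v$ | if $z\neq0$ |
| $t-1$ | $(1,2,1)$ | $(0,1,1)$ | $(1,-1,1)$ | $S_s=1,\ z\ne0$ | $\mathbf 2+\frac14(1+z\zeta)v$ | yes |
| $t-1$ | $(1,2,1)$ | $(0,1,1)$ | $(1,-1,1)$ | $S_s=1,\ z=0$ | $\mathbf 2-\frac14(1+\zeta^2)v$ | no |
| $t-1$ | $(1,2,1)$ | $(0,1,1)$ | $(1,-1,1)$ | $S_s=2$ | $(2,\frac94,\frac32)$ | no |
| $t$ | $(1,1,0)$ | $(0,1,1)$ | $(1,-1,1)$ | $S_s=j$ | $\mathbf 2+\frac14u_jv$ | if $j=1$ |

Obtain $\mu_2$ from $\mu_1$ by adding $\epsilon$ to its first coordinate at the states marked weak, and adding $1$ at the others. The transitions are
$$
P(S_{s+1}=j\mid X_s,A_s=a)=\frac{\mu_a(j)\,\beta_s(j)}{\langle\mu_a,\beta_s\rangle}.
$$
Call the resulting law $P_{\zeta,\epsilon}$. All visit probabilities lie in $[\frac25,\frac23]$. The last-period vectors $\mu_0,\mu_1$ are those of the nonunique-bridge example in Díaz (2026, Appendix A.2).

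**Theorem 1 (Instability with bounded adjoints).** Let $(t,k)$ be unstable. There are constants $B_0$ and $C$, depending only on $t$, such that every $P_{\zeta,\epsilon}$ satisfies Assumptions 1 and 2 with $B=B_0$, and:

(a) $\theta(P_{\zeta,\epsilon})=-\dfrac1{120}-\dfrac{\zeta^3}{2048}$.

(b) The observed-data laws satisfy $|\log(dP_{\zeta,\epsilon}/dP_{-\zeta,\epsilon})|\le4\epsilon|\zeta|$.

(c) The nuisance vectors satisfy $\|h_{\zeta,\epsilon}-h_{-\zeta,\epsilon}\|_{\sup}\le C|\zeta|$.

(d) If $\epsilon>0$, every bridge equation has a unique solution, and the identification conditions of Díaz (2026, Assumptions 8–15) hold.

The example can be understood through the directions $v$, which are almost invisible to the data at weak states. Bounded adjoints force the target to be nearly stationary in these directions. With two bridges the target is quadratic along lines, and two stationary points of a quadratic have the same value. With three bridges it is cubic, and the values can differ. Stationarity in the last period holds here because the window averages over $Z$.

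### 3.2 Consequences for identification and estimation

**Corollary 1 (Failure of identification and of uniform consistency).** Let $(t,k)$ be unstable and $B\ge B_0$. Assumptions 1 and 2 do not in general identify $\theta$. Moreover, on the identified family $\{P_{\pm1/2,\epsilon}:0<\epsilon\le1\}$, every estimator has worst-case mean absolute error at least $2^{-14}$ at every sample size.

This gap is carried by the bridge–bridge term in the expansion of Díaz (2026). Indeed, compare $P_{\zeta,\epsilon}$ with $P_{-\zeta,\epsilon}$. The density-ratio terms are zero. The first-order term and the exact bridge–adjoint term are each the mean under one law of a bounded function centered under the other, so both are $O(\epsilon)$.

The next theorem shows that the difficulty also occurs at a fixed law, and in models where the nuisance functions can be learned at a polynomial rate.

**Theorem 2 (Slow convergence in fixed models).** Let $(t,k)$ be unstable. Each statement below holds for some family $\mathcal P$ with a countable covariate space. The family satisfies Assumptions 1 and 2, has unique bridges and known density ratios, and has a nuisance class with supremum-norm covering numbers $O(1/\delta)$.

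(a) Given any positive sequence $a_n\to0$, the family can be chosen so that, for every estimator sequence, some fixed $P\in\mathcal P$ satisfies
$$
\limsup_{n\to\infty}P\{|\hat\theta_n-\theta(P)|>a_n\}\ge\tfrac12 .
$$

(b) Given $\gamma\in(0,1/6)$, the family can be chosen so that $h_P$ is uniformly estimable in supremum norm at rate $O_P(n^{-\gamma}\log n)$, while, for some $c_\gamma>0$ and all $n\ge2$,
$$
\inf_{\hat\theta}\sup_{P\in\mathcal P}E|\hat\theta-\theta(P)|\ge c_\gamma\, n^{-3\gamma}(\log n)^{-2}.
$$

## 4 Semiparametric estimation theory

### 4.1 Remainder expansions

We now show that the example is sharp, both in the pairs $(t,k)$ it covers and in its cubic order. Hats denote quantities computed from a candidate $\hat h$. Put
$$
e_s=\hat\omega^1_s-\omega_s^1+(\hat\beta_{s-1}-1)(\hat\omega_s^0-\omega_s^0).
$$

**Proposition 1 (Exact remainder).** Under Assumptions 1 and 2, every bounded $\hat h$ satisfies
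$$
P\Gamma(\hat h)-\theta=\sum_{s=1}^tE\{\hat\Omega_{s-1}R_se_s(m_s-\hat m_s)\}+\sum_{s=1}^tE\{R_{s+1}(\hat\beta_s-\beta_s)U_s\}, \tag{4}
$$
where $U_s=(\hat\Omega_s-\Omega_s)m^0_{s+1}-I_s(\hat\lambda_s-\lambda_s)$.

Suppose also that $k\ge t$ and that the candidate bridges and ratios obey the constraints of $\mathcal N$. Write $\lambda_s=w_1\cdots w_{s-1}\ell_s$, and suppose $\hat\lambda_s=\hat w_1\cdots\hat w_{s-1}\hat\ell_s$. Then (4) also holds with
$$
U_s=\hat\Omega_{s-1}R_s\{(\hat w_s-w_s)m^0_{s+1}-(\hat\ell_s-\ell_s)\}. \tag{5}
$$

Under full memory, the score is therefore unbiased whenever, at each $s$, either $(\beta_s,m_s)$ or $(\beta_{s-1},\omega_s^1,\omega_s^0,\ell_s)$ is correct. This is an analogue of sequential double robustness (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017). In particular, every other bridge may be wrong.

We use this property to define a score with two nuisance arguments $h,h'\in\mathcal N$. For $k\ge t$, form a vector $h\star h'$ as follows:

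- At odd $s$, take $(\omega_s^1,\omega_s^0,\ell_s)$ from $h$ and $(\beta_s,m_s)$ from $h'$.
- At even $s$, exchange the roles of $h$ and $h'$.
- Recompute each $w_s$ and each $\lambda_s=w_1\cdots w_{s-1}\ell_s$ from these components.

Here $\ell_s=0$ where $w_1\cdots w_{s-1}=0$. For $(t,k)=(2,1)$, use the first two steps with $\lambda_s$ in place of $\ell_s$. Now set
$$
\Psi(h,h')=\begin{cases}\Gamma(h\star h'),&(t,k)\text{ stable},\\[2pt] 2\Gamma\{(h+h')/2\}-\tfrac12\Gamma(h)-\tfrac12\Gamma(h'),&(t,k)\text{ unstable}.\end{cases}
$$

**Theorem 3 (Bias with one correct argument).** The score $\Psi$ is uniformly bounded, $\Psi(h,h)=\Gamma(h)$, and
$$
|\Psi(h,h')-\Psi(g,g')|\le C\{\Delta(h,g)+\Delta(h',g')\}.
$$
Under Assumptions 1 and 2, there is a constant $K$ such that, for every $h\in\mathcal N$,
$$
\max\big\{|P\Psi(h,h_P)-\theta|,\ |P\Psi(h_P,h)-\theta|\big\}\le K\|h-h_P\|_3^3 .
$$
For stable $(t,k)$ this holds with $K=0$.

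**Corollary 2 (Stability).** If $(t,k)$ is stable, any two laws satisfying Assumptions 1 and 2 with the same policy and the same $\mathcal N$ obey
$$
\theta(P)-\theta(Q)=(P-Q)\Psi(h_P,h_Q).
$$
Hence $\theta$ is identified, and is Lipschitz in the total variation distance between observed-data laws.

By Corollaries 1 and 2, the range condition at the true bridges guarantees identification in this bounded model exactly when $(t,k)$ is stable.

### 4.2 Estimators

Let $\tilde h\in\mathcal N$ be a preliminary estimate that is independent of the sample. For $\kappa\ge0$, define
$$
\hat\theta=\inf_{h\in\mathcal H}\ \sup_{h'\in\mathcal H}\ P_n\big\{\Psi(h,h')+\kappa\Delta(h,\tilde h)^3-\kappa\Delta(h',\tilde h)^3\big\}. \tag{6}
$$

**Theorem 4 (Risk and asymptotic linearity).** Under Assumptions 1–3, with $8K\le\kappa\le8K+1$,
$$
E|\hat\theta-\theta|\le Cn^{-1/2}+2\kappa\,E\|\tilde h-h_P\|_3^3 .
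$$
If also $\sqrt n\,\kappa\to\infty$ and $\sqrt n\,\kappa\|\tilde h-h_P\|_3^3\to0$ in probability, then
$$
\hat\theta-\theta=(P_n-P)\Gamma(h_P)+o_P(n^{-1/2}).
$$

In the stable case, $\kappa=0$ gives root-$n$ risk with no preliminary estimate. The choice $\kappa=n^{-1/2}\log n$ gives asymptotic linearity when $\|\tilde h-h_P\|_3=o_P\{(\log n)^{-1/3}\}$. In the unstable case, an $L^3$ error of $o_P(n^{-1/6})$ suffices.

### 4.3 Minimax risk

An estimation problem specifies the sample spaces, the policy, the sets $\mathcal N$ and $\mathcal H$, and a fixed $\tilde h\in\mathcal N$. Its model consists of all laws satisfying Assumptions 1–3 with $\|\tilde h-h_P\|_p\le b$. For given $(t,k,B,\rho)$, let $\mathfrak R_n(p,b)$ be the supremum over these problems of $\inf_{\hat\theta}\sup_PE|\hat\theta-\theta(P)|$.

**Theorem 5 (Exact order of the risk).** Let $B$ exceed a constant depending only on $t$. Uniformly over $n\ge1$, $p\in[1,\infty]$ and $b\in[0,1]$,
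$$
\mathfrak R_n(p,b)\asymp\begin{cases}n^{-1/2},&t\le2\ \text{ or }\ k\ge t,\\[2pt] n^{-1/2}+b^{\min(p,3)},&t\ge3\ \text{ and }\ k<t.\end{cases}
$$
The lower bounds hold with known density ratios, unique bridges, and at most two vectors in $\mathcal H$.

In the unstable case, root-$n$ risk is thus guaranteed exactly when $b=O(n^{-1/4})$ for $p=2$, and exactly when $b=O(n^{-1/6})$ for $p\ge3$.

## 5 Conclusion

A Markov window reduces the dimension of the regressions, but it also weakens the adjoint condition by averaging it over the discarded history. With three or more treatment times, bounded solutions of the averaged equations no longer protect against weak shadow variables.

Proposition 1 suggests a remedy. A law with memory $k$ also satisfies Assumption 1 with memory $t$. For such a law, the equation for $\ell_s$ at a given history involves only $X_s$ and the scalar $\beta_{s-1}$. One can therefore keep the short window for the bridges and regressions and give the adjoint one additional argument. Boundedness of this adjoint is a stronger assumption: by Corollary 2, it fails in Example 1 as $\epsilon\to0$ for each $\zeta\ne0$.

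Our results are worst-case statements at a fixed horizon, and the constants are not optimized. We do not claim that (6) is efficient or easy to compute. The upper bounds do not cover larger nuisance classes, or the case $(t,k)=(2,1)$ with an unknown baseline ratio.

## References

Becker, R. and Rannacher, R. (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10, 1–102.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bonhomme, S., Jochmans, K., Newey, W. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Breunig, C. and Chen, X. (2022). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9, 39–84.

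Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Anal. Mach. Intell.* 4, 154–157.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*. arXiv:2002.02081.

Kallus, N., Mao, X., Uehara, M. and Zhang, Z. (2021, revised). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *J. R. Stat. Soc. B* 85, 913–935.

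Luedtke, A., Sofrygin, O., van der Laan, M. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Meza, I. and Singh, R. (2025). Nested nonparametric instrumental variable regression. arXiv:2112.14249.

Ritov, Y. and Bickel, P. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Smucler, E., Robins, J. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv preprint.

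van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Proofs of the lower bounds

### A.1 Auxiliary results

We use the standard two-point bound in the following form.

**Lemma 1.** Let $\delta=|\theta(P)-\theta(Q)|$, and let $\mathrm{TV}$ be the total variation distance between the laws of the two samples. For any estimator, the larger of its two mean absolute errors is at least $\delta(1-\mathrm{TV})/2$. For $a<\delta/2$, its two probabilities of an error exceeding $a$ sum to at least $1-\mathrm{TV}$.

If $|\log(dP/dQ)|\le x$, then $\mathrm{TV}\le nx$. If moreover $x\le1/(4\sqrt n)$, then $\mathrm{TV}\le1/2$.

*Proof.* For the first two claims, use $|\hat\theta-\theta(P)|+|\hat\theta-\theta(Q)|\ge\delta$ and integrate against the minimum of the two sample densities, which has mass $1-\mathrm{TV}$. This mass is at least $e^{-nx}\ge1-nx$. Finally, $x\le1/(4\sqrt n)$ gives $\mathrm{KL}(P,Q)\le\chi^2(P,Q)\le1/(4n)$, and Pinsker's inequality applies. ∎

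### A.2 Proof of Theorem 1

Assumption 1 holds by construction, and $\beta_s\in[\frac32,\frac52]$. At a given state write
$$
M_a(j)=P(R_{s+1}=1,S_{s+1}=j\mid X_s,A_s=a)=\mu_a(j)/\langle\mu_a,\beta_s\rangle .
$$
Three facts can be read from the table.

1. In each period, $\mu_0$ and $\mu_1$ span $v^\perp$.
2. At every state $\langle\mu_0,\beta_s-\mathbf 2\rangle=0$. Hence $M_0$ depends on neither the state nor $\zeta$.
3. At states that are not weak, $\beta_s$ is even in $\zeta$. At weak states, $\langle\mu_1,\beta_s\rangle=4$.

**The target.** Write $m_s(a;j)$ for the regression at $S_s=j$, suppressing $z$. Since $Y$ takes the values $(1,0,-1)$,
$$
m_t(0;j)=y_j,\qquad m_t(1;j)=-y_j,\qquad y_j:=\tfrac12+\tfrac{u_j}{16}.
$$
Consequently $m_{t-1}(a;i)=\sum_jM_a(j)\{\beta_{t-1}(j)-2\}y_j$, with $M_a$ and $\beta_{t-1}$ evaluated at $S_{t-1}=i$. Also
$$
y_1-2y_2+y_3=\frac{\zeta-z}{16},\qquad y_3-y_2=\frac{z\tau}{32}. \tag{7}
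$$
Let $\xi_z=(1+z\zeta)/4$ for $z\ne0$, and $\xi_0=-(1+\zeta^2)/4$. Then
$$
m_{t-1}(0;1)=\frac{\xi_z(\zeta-z)}{128},\qquad m_{t-1}(1;1)=\frac{\xi_zz\tau}{128},
$$
$$
m_{t-1}(0;2)=-\frac{z\tau}{512},\qquad m_{t-1}(1;2)=\frac{y_2-2y_3}{15}.
$$
For $z=\pm1$,
$$
(1+z\zeta)(\zeta-z)=-z\tau,\quad\text{and so}\quad m_{t-1}(0;1)=m_{t-1}(0;2). \tag{8}
$$
At time $t-2$ we have $M_0=M_1=(\frac14,\frac14)$, and earlier periods have no effect. Therefore
$$
4\theta=E\sum_{i=1}^2\big[m_{t-1}(1;i)+\{\beta_{t-2}(i)-1\}m_{t-1}(0;i)\big],
$$
where the expectation is over $Z$. The terms with $a=1$ contribute $\zeta\tau/1024-1/30$. Among those with $a=0$, the strata $z=\pm1$ cancel by (8), and $z=0$ contributes $-\zeta(1+\zeta^2)/1024$. The total is $-1/30-\zeta^3/512$, which proves (a).

**The observed law.** Factor the likelihood of $O$ in time order. The baseline and treatment factors do not involve $\zeta$.

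If $R_s=0$, then $A_s=0$. By Fact 2, the law of the next observation is then the same for every hidden state and every $\zeta$.

If $R_s=1$, then $(Z,S_s)$ is observed. By Facts 2 and 3, the next factor is even in $\zeta$ unless the state is weak and $A_s=2$. In that case
$$
M_2(j)=\frac{\mu_2(j)}{4+\epsilon\beta_s(1)},\qquad\sum_j\mu_2(j)=2+\epsilon .
$$
Changing the sign of $\zeta$ changes $\beta_s(1)$ by at most $2|\zeta|$. Each $M_2(j)$ thus changes by a factor of at most $1+\epsilon|\zeta|/2$. The probability of no visit is at least $1/3$ and changes by at most $3\epsilon|\zeta|/8$. Each of the three periods therefore contributes at most $9\epsilon|\zeta|/8$ to the absolute log likelihood ratio. This proves (b).

**Bounded adjoints.** Fix $s$ and $x$ with $P(I_s=1,X_s=x)>0$, and put
$$
\pi_r=E[\Omega_s1\{A_s=r\}\mid I_s=1,X_s=x]\in[0,5^t],\qquad r=0,1.
$$
Let $\nu(j)$ be the value of $m^0_{s+1}$ when $S_{s+1}=j$. It does not depend on $A_s$. At $x$, equation (2) reads
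$$
\tfrac13\sum_{a=0}^2\lambda_s(a,x)M_a(j)=f(j),\qquad f(j):=\{\pi_0M_0(j)+\pi_1M_1(j)\}\nu(j). \tag{9}
$$
For $s<t-2$ this is one equation with $M_a=1/2$. At the other states that are not weak, $\mu_0,\mu_1,\mu_2$ form a fixed spanning set. In both cases a fixed linear map, followed by multiplication by the bounded normalizing constants, gives a bounded solution. At a weak state, Fact 1 gives such a solution with $\lambda_s(2,x)=0$, provided that $\langle f,v\rangle=0$. It remains to verify this equality.

Let $P^d$ denote the law under the policy, for which $A_s=R_s$. Weighting an attended visit by $w_s$ gives treatment $1$ the probability of that visit, and gives treatment $0$ the probability of the corresponding missed visit. Multiplying over time shows that
$$
\pi_r\,P(I_s=1,X_s=x)=P^d(X_s=x,R_s=r).
$$

*Time $t-2$.* Here $\langle f,v\rangle=\frac14(\pi_0+\pi_1)\{m_{t-1}(0;1)-m_{t-1}(0;2)\}$, which is zero by (8).

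*Time $t-1$.* At a weak state, $\pi_0=\{\beta_{t-2}(1)-1\}\pi_1=(1+z\zeta)\pi_1$. By (7) and (8),
$$
\langle f,v\rangle=\{\pi_0(\zeta-z)+\pi_1z\tau\}/128=0.
$$

*Time $t$.* Here $\langle f,v\rangle=(\pi_0-\pi_1)/4$. Under $P^d$, the event $S_t=1$ requires $R_{t-1}=0$. On that event, $X_t$ is a function of $S_{t-1}$ and the visit indicators through time $t-2$. These indicators are independent of $Z$ and of all later states and visits. It is thus enough to show, for $i=1,2$, that
$$
P^d(S_{t-1}=i,S_t=1,R_t=0)-P^d(S_{t-1}=i,S_t=1,R_t=1)=0.
$$
The left side equals $\frac1{32}E[\{\beta_{t-2}(i)-1\}\{\beta_{t-1}(1)-2\}]$, with $\beta_{t-1}$ evaluated at $S_{t-1}=i$. For $i=2$ the second factor is zero. For $i=1$ the expectation is
$$
\frac{(1+\zeta)^2+(1-\zeta)^2}{16}-\frac{1+\zeta^2}{8}=0 .
$$
Set $\lambda_s=0$ at windows of probability zero. The set of these windows is the same for both signs of $\zeta$. Assumption 2 now holds with a bound depending only on $t$.

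**Distance between nuisance vectors.** The bridges, the $M_a$, the weights and the regressions are Lipschitz in $\zeta$, uniformly in $\epsilon$. Each $\pi_r$ is a conditional mean of a bounded function of $O$ given an observable event. By (b), it changes by $O(|\zeta|)$ when the sign changes. The same then holds for $f$ and for the solutions of (9) chosen above. This proves (c).

**Uniqueness.** If $\epsilon>0$, then $\langle\mu_2,v\rangle\ne0$. The vectors $M_a$ therefore span the whole space at every state, and (1) has a unique solution. The range condition holds at the only bridge collection. The remaining conditions of Díaz (2026) follow from Assumption 1 and uniform treatment assignment at visits. This proves (d). ∎

### A.3 Proof of Corollary 1

The targets at $\zeta=\pm\frac12$ differ by $2^{-13}$. At $\epsilon=0$ the observed laws coincide by Theorem 1(b). For the second claim, apply Lemma 1 and let $\epsilon\downarrow0$. ∎

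### A.4 Proof of Theorem 2

Add a baseline variable $G$ with $P(G=i)=p_i:=1/\{i(i+1)\}$ for $i\ge1$, and copy it into every $C_s$. For $\sigma\in\{-1,1\}^{\mathbb N}$, let $P_\sigma$ follow Example 1 in stratum $i$, with $\zeta=\sigma_i2^{-i}$ and $\epsilon=\epsilon_i>0$.

All nuisance equations separate across strata. By Theorem 1(c), nuisance vectors that share their first $i$ signs are within $C2^{-i}$ of each other, which gives the covering bound. Reversing $\sigma_i$ changes the target by $\delta_i=p_i8^{-i}/1024$ and the log likelihood by at most $4\epsilon_i2^{-i}$.

(a) Choose $n_1<n_2<\cdots$ with $a_{n_i}<\delta_i/2$, and set $\epsilon_i=1/n_i$. Let
$$
\alpha_i(\sigma)=P_\sigma\{|\hat\theta_{n_i}-\theta(P_\sigma)|>a_{n_i}\}.
$$
Draw $\sigma$ uniformly and pair sequences that differ only at $i$. Lemma 1 gives $E\alpha_i(\sigma)\ge(1-4\cdot2^{-i})/2$. By the reverse Fatou lemma, $E\limsup_i\alpha_i(\sigma)\ge1/2$. Hence some $\sigma$ has the stated property.

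(b) Choose $\epsilon_i$ so that $\epsilon_i2^{-i}=2^{-i/(2\gamma)}$. Take the least $i$ with $4\cdot2^{-i/(2\gamma)}\le1/(4\sqrt n)$. Then $2^{-i}\asymp n^{-\gamma}$ and $p_i\asymp(\log n)^{-2}$, with constants depending on $\gamma$. Lemma 1 gives the risk bound $\delta_i/4$.

To estimate $\sigma_i$, use the event $\{G=i,\ Z=1,\ A_{t-2}=2,\ R_{t-1}=1\}$. Its probability is
$$
\frac{p_i\,P(R_{t-2}=1)}{12}\cdot\frac{2+\epsilon_i}{4+\epsilon_i(2+\sigma_i2^{-i})}.
$$
The two possible values differ by at least a constant times $p_i2^{-i/(2\gamma)}$. There are $O(\log n)$ indices with $2^{-i}\ge n^{-\gamma}\log n$. Since $1/(2\gamma)>3$, for each of them the difference is at least a constant times $n^{-1/2}\log n$.

Select the sign whose probability is nearest to the observed frequency. By Hoeffding's inequality and a union bound, all these signs are recovered with probability tending to one, uniformly in $\sigma$. The remaining signs contribute an error of at most $Cn^{-\gamma}\log n$. ∎

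## B Proofs of the estimation results

### B.1 Proof of Proposition 1

Let $\delta_s=\hat m_s-m_s$, with $\delta_{t+1}=0$. Then
$$
\hat q_s-q_s=R_s\{\delta_s^1+(\hat\beta_{s-1}-1)\delta_s^0\}+R_s(\hat\beta_{s-1}-\beta_{s-1})m_s^0. \tag{10}
$$
By Assumption 1, $E\{\hat\Omega_s(q_{s+1}-m_s)\}=0$. Combining this with (1) gives
$$
P\Gamma(\hat h)-\theta=E(\hat q_1-q_1)+\sum_sE\{\hat\Omega_s(\hat q_{s+1}-q_{s+1}-\delta_s)\}-\sum_sE\{I_s\hat\lambda_sR_{s+1}(\hat\beta_s-\beta_s)\}.
$$
Substitute (10). The terms containing $\delta_s$ are
$$
E\big[\hat\Omega_{s-1}R_s\{\delta_s^1+(\hat\beta_{s-1}-1)\delta_s^0-\hat w_s\delta_s\}\big].
$$
Given the past and $R_s=1$, treatment has law $g_s$. We may therefore replace $\delta^r_s$ by $\omega^r_s\delta_s$, and the display equals $-E(\hat\Omega_{s-1}R_se_s\delta_s)$. The remaining terms are
$$
\sum_sE\big[R_{s+1}(\hat\beta_s-\beta_s)(\hat\Omega_sm^0_{s+1}-I_s\hat\lambda_s)\big].
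$$
Subtracting (2) with $\psi=\hat\beta_s-\beta_s$ proves (4).

If $k\ge t$, then $I_s=R_1\cdots R_s$, and $\prod_{j<s}(\hat w_j/w_j)$ is a function of $X_s$, with $0/0=0$. It is bounded, because $w_j$ and $\hat w_j$ vanish on the same set and otherwise lie in $[B^{-2},B^2]$. Subtracting (2) with
$$
\psi=(\hat\beta_s-\beta_s)\prod_{j<s}(\hat w_j/w_j)
$$
proves (5). ∎

### B.2 Proofs of Theorem 3 and Corollary 2

The identity $\Psi(h,h)=\Gamma(h)$ follows from the definitions. The score is a rational function of the bounded quantities (3). Its only denominators are products of nonzero $w_j\ge B^{-2}$, on a set that does not depend on $h$. This gives boundedness and the Lipschitz inequality.

Suppose $k\ge t$, and consider $h_P\star h$. At odd $s$, the functions $(\beta_{s-1},\omega_s^1,\omega_s^0,\ell_s)$ are correct, so $e_s=0$ and (5) vanishes. At even $s$, the pair $(\beta_s,m_s)$ is correct. Every summand of (4) is therefore zero. For $h\star h_P$, exchange odd and even.

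For $(t,k)=(2,1)$, use the first form of $U_s$, and note that $\hat\Omega_1=\Omega_1$ because $\omega_1^1$ is known. In $h_P\star h$, we have $e_1=U_1=0$ and $(\beta_2,m_2)$ is correct. In $h\star h_P$, the pair $(\beta_1,m_1)$ is correct and $e_2=U_2=0$. This proves the stable case.

In the unstable case, let $\varphi(u)=P\Gamma\{h_P+u(h-h_P)\}$ for $u\in[0,1]$. By (4), $\varphi(0)=\theta$ and $\varphi'(0)=0$. Since $\Gamma$ is a polynomial in (3), $|\varphi'''|\le C\|h-h_P\|_3^3$. Both expectations in the theorem equal
$$
2\varphi(\tfrac12)-\tfrac12\varphi(0)-\tfrac12\varphi(1).
$$
In its Taylor expansion at zero, the coefficient of $\varphi''(0)$ is $\frac14-\frac14=0$. The cubic bound follows.

For Corollary 2, the case $K=0$ gives $P\Psi(h_P,h_Q)=\theta(P)$ and $Q\Psi(h_P,h_Q)=\theta(Q)$. Subtract these and use the bound on $\Psi$. ∎

### B.3 Proof of Theorem 4

Condition on $\tilde h$, and let $F(h,h')$ be the function averaged in (6). It is uniformly bounded, is Lipschitz in each argument with respect to $\Delta$, and satisfies $F(h_P,h_P)=\Gamma(h_P)$. Since $\mathcal H$ is separable, the infimum and supremum are measurable.

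Put $r(h)=\|h-h_P\|_3^3$ and $r_0=r(\tilde h)$. The triangle inequality gives $\|h-\tilde h\|_3^3\ge r(h)/4-r_0$. By Theorem 3 and $K\le\kappa/8$,
$$
PF(h_P,h)\le\theta+2\kappa r_0-\kappa r(h)/8,\qquad PF(h,h_P)\ge\theta-2\kappa r_0+\kappa r(h)/8 .
$$
Because $h_P\in\mathcal H$,
$$
\inf_hP_nF(h,h_P)\le\hat\theta\le\sup_hP_nF(h_P,h).
$$
Let $D_n(h)$ be the larger of $|(P_n-P)\{F(h,h_P)-\Gamma(h_P)\}|$ and $|(P_n-P)\{F(h_P,h)-\Gamma(h_P)\}|$. The preceding displays imply
$$
|\hat\theta-P_n\Gamma(h_P)|\le2\kappa r_0+\sup_{h\in\mathcal H}\{D_n(h)-\kappa r(h)/8\}. \tag{11}
$$

We use Lemma 19.36 of van der Vaart (1998). For a class of functions with $|f|\le M$ and $Pf^2<\delta^2$, whose $L^2(P)$ bracketing entropy integral up to $\delta$ is $J$,
$$
E\sup_f\sqrt n\,|(P_n-P)f|\lesssim J\Big(1+\frac{JM}{\delta^2\sqrt n}\Big).
$$
When $r(h)\le\delta^3$, the functions defining $D_n(h)$ have $L^2$ norm at most $C\delta$. By the Lipschitz property and Assumption 3, the entropy integral is at most $C\delta^{1-\rho/2}$. Hence, uniformly in $\tilde h$ and for $0<\delta\le2B$,
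$$
\sqrt n\,E\sup_{r(h)\le\delta^3}D_n(h)\le C\big(\delta^{1-\rho/2}+\delta^{-\rho}n^{-1/2}\big). \tag{12}
$$
The choice $\delta=2B$ covers all of $\mathcal H$. With (11) and $E|P_n\Gamma(h_P)-\theta|\le Cn^{-1/2}$, this proves the risk bound.

Now suppose $\sqrt n\,\kappa\to\infty$, and fix $\delta>0$. Since $\sup_hD_n(h)=O_P(n^{-1/2})$, with probability tending to one the expression in braces in (11) is negative whenever $r(h)>\delta^3$. The remaining $h$ are controlled by (12). Let $n\to\infty$ and then $\delta\downarrow0$. The supremum in (11) is $o_P(n^{-1/2})$, and so is $\kappa r_0$ by hypothesis. ∎

### B.4 Proof of Theorem 5

**Upper bounds.** Apply Theorem 4 with $\kappa=8K$. This is zero in the stable case. Otherwise use $\|\tilde h-h_P\|_3^3\le b^3$ for $p\ge3$, and $\|\tilde h-h_P\|_3^3\le(2B)^{3-p}b^p$ for $p<3$.

**The term $n^{-1/2}$.** Take a single treatment level, $\beta_s=2$, and $C_s=Y=G\in\{-1,1\}$ for all $s$. The bridges are unique, $m_s=G$, and $\lambda_s=G\,E(\Omega_s\mid I_s=1)$ solves (2) with $|\lambda_s|\le2^t$. The nuisance vector does not depend on the law of $G$, so it can serve as $\tilde h$ and as the only element of $\mathcal H$. Apply Lemma 1 with $\theta=E(G)=\pm1/(10\sqrt n)$.

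**The term $b^{\min(p,3)}$.** Let $(t,k)$ be unstable and $b>0$. Introduce two baseline strata, recorded in every $C_s$. The first has probability $\varpi$ and follows $P_{\pm\eta,\epsilon}$ with $\epsilon=1/(4n)$. The second follows $P_{0,1}$. Let $\mathcal H$ contain the two resulting nuisance vectors, and let $\tilde h$ be either one.

By Theorem 1, the $L^p$ distance between these vectors is at most $C\eta\varpi^{1/p}$ under both laws, and the targets differ by $\varpi\eta^3/1024$. The two samples satisfy $\mathrm{TV}\le4n\epsilon\eta\le1/2$. With $c=\min(1/2,1/C)$, choose
$$
(\varpi,\eta)=(1,\,cb)\ \text{ if }p\ge3,\qquad(\varpi,\eta)=(b^p,\,c)\ \text{ if }p<3 .
$$
Both laws then belong to the model, and Lemma 1 gives risk at least $c^3b^{\min(p,3)}/4096$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
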